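\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\keywords{Autoregressive process, Change point, Darling--Erd\H{o}s law, Gaussian noise, Interpolation error, Likelihood ratio, Muckenhoupt weight.}

\begin{document}

\title[Change points under stationary Gaussian noise]
{Change points in the autoregressive process driven by a stationary Gaussian noise: the effect of spectral zeros}
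\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We first find the null limit law of the exact likelihood ratio statistic for a change in a stable AR($p$) process whose Gaussian noise has a known spectral density $f=|Q|^2g$. Here $g$ is a Muckenhoupt $A_2$ weight, $Q$ is a polynomial whose zeros are simple and lie on the unit circle, and $1/g$ satisfies a H\"older condition at these zeros. The limit is the Darling--Erd\H{o}s law with $p+q$ degrees of freedom, where $q$ is the number of quadratic zeros of $f$. The white noise critical values are therefore valid for every $A_2$ density, and have asymptotic size one when $q\geqslant 1$. We then study the date of a fixed change. For any regular noise and known coefficients, the minimax probability of misdating has the order of the interpolation error of the noise. With unknown coefficients and a power integrability condition on $f$, maximum likelihood finds the exact date of a change in the bulk of the sample whenever $f$ has a zero of order greater than one.
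\end{abstract}

\maketitle

\section{Introduction.}

When a stable autoregressive process is driven by a regular stationary Gaussian noise with known covariance, first order likelihood inference does not depend on that covariance. Brouste, Cai and Kleptsyna \cite{BCK} showed that the maximum likelihood estimator (MLE) has the same limit law as under white noise. Soltane \cite{Sol} obtained the same invariance for the LAN property and the optimal significance test and, under a rate condition on the partial autocorrelations, for the almost sure limit theorems. His article ends by asking for a procedure that detects a change in the autoregressive coefficients, along the lines of Davis, Huang and Yao \cite{DHY}.

For white noise, it is proved in \cite{DHY} that the likelihood ratio, maximized over the date of the change, follows a Darling--Erd\H{o}s law \cite{DE}. The number of degrees of freedom is the number of parameters allowed to change, as for independent observations \cite{Hor}. For dependent noise, the closest work is that of Brouste, Cai, Soltane and Wang \cite{BCSW}. They obtained a Gumbel limit for a likelihood ratio test when $p=1$, for a class of covariances containing fractional Gaussian noise.

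We treat every order $p$, with the exact likelihood of the model in which the coefficients of the observed process change. The whitening filter does not commute with truncation in time, so this likelihood is not obtained by splitting the sum of squares of the filtered process. Theorem \ref{T1} shows that the classical law holds whenever the spectral density is an $A_2$ weight, with no smoothness or rate assumption. It also shows that the invariance fails in general. When the weight is multiplied by $|Q|^2$ as in $(H_2)$ and $(H_3)$ below, each quadratic zero of the spectral density adds one degree of freedom, although only $p$ parameters change. This already happens for differenced white noise, whose partial autocorrelations $-1/(n+1)$ satisfy the hypotheses of \cite{Sol}.

Here is an informal explanation. Take $p=1$, a zero coefficient and the noise $\eta_t-\eta_{t-1}$, with $(\eta_t)$ white. For $1\ll n-k\ll n$, the statistic at date $k$ is close to
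\[
\frac{(A_k-\eta_{k-1}B_k)^2}{(n-k)(1+\eta_{k-1}^2)},\qquad A_k=\sum_{t=k+1}^n\eta_{t-1}\eta_t,\quad B_k=\sum_{t=k+1}^n\eta_t .
\]
This is the squared projection of a slowly moving planar vector on a line that is drawn afresh at each $k$. The maximum over $k$ therefore recovers the full length of the vector.

Spectral zeros also affect the estimation of the date. For independent Gaussian observations, the error of the MLE has a nondegenerate limit \cite{Hin}. Theorem \ref{T2} shows that, for a regular noise and known coefficients, exact dating in the bulk of the sample is possible if and only if the noise is not minimal in the sense of Kolmogorov. Theorem \ref{T3} gives sufficient conditions when the coefficients are unknown.

Section \ref{S2} presents the model and its transformation, Section \ref{S3} states the results and Section \ref{S4} concludes. The auxiliary results are in Section \ref{S5} and the proofs of the theorems in Section \ref{S6}.

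\section{Preliminaries.}\label{S2}

\subsection{Model and assumptions.}

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the cardinality of an interval of integers. The transpose of $A$ is $A^*$, and $B$ is the backward shift. Integrals over frequencies use the normalized Lebesgue measure on the circle. We put $\widehat x(\lambda)=\sum_t x_te^{-it\lambda}$, and $F_m$ is the Fej\'er kernel, so that $|\widehat{1_J}|^2=|J|F_{|J|}$ for an interval $J$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

Let $(\xi_t)$ be a centered stationary Gaussian sequence with $\dE\xi_0\xi_t=\int e^{it\lambda}f(\lambda)\,d\lambda$. The density $f$ is known, and the noise is always assumed \emph{regular}, that is, $\log f$ is integrable. The variances $\sigma_t^2=\Var(\xi_t\mid\xi_1,\dots,\xi_{t-1})$ then decrease to $\sigma_\infty^2>0$. We observe
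\begin{equation}\label{model}
X_t=\vartheta_t^*Y_{t-1}+\xi_t,\quad 1\leqslant t\leqslant n,\qquad Y_t=(X_t,\dots,X_{t-p+1})^*,
\end{equation}
with $X_t=0$ for $t\leqslant0$, $\vartheta_t=\theta$ for $t\leqslant k$ and $\vartheta_t=\theta'$ for $t>k$. Let $\cF_t=\sigma(X_1,\dots,X_t)$. Let $\Theta$ be the set of $\theta\in\dR^p$ for which $\Phi(z)=1-\sum_j\theta_jz^j$ has no zero in the closed unit disc. For the null limit law we assume the following.

\begin{itemize}
\item $(H_1)$ $\theta'=\theta\in\Theta$.
\item $(H_2)$ $f(\lambda)=|Q(e^{i\lambda})|^2g(\lambda)$, where $Q$ is a real polynomial of degree $d\geqslant0$ with distinct zeros $e^{i\lambda_1},\dots,e^{i\lambda_d}$ on the unit circle, and $g$ is an $A_2$ weight: the product of the averages of $g$ and $1/g$ over an arc is bounded uniformly in the arc.
\item $(H_3)$ For some $\gamma\in(0,\frac12)$ and some $c_j\geqslant0$, we have $1/g(\lambda)=c_j+O(|\lambda-\lambda_j|^{2\gamma})$ near each $\lambda_j$.
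\end{itemize}
We put
\[
q=\#\{j:\ c_j>0\},\qquad r=p+q .
\]
Thus $q$ is the number of points of the circle at which $f$ vanishes exactly quadratically.

\begin{rem}
For $d=0$, $(H_3)$ is void and $(H_2)$ says that the past and the future of the noise make a positive angle \cite{HS,HMW}. This covers fractional Gaussian noise with any Hurst index, and every measurable $f$ bounded away from $0$ and $\infty$. The assumptions also cover the even densities $f_0(\lambda)\prod_j|e^{i\lambda}-e^{i\mu_j}|^{a_j}$ with finitely many distinct $\mu_j$, $a_j\in(-1,1)\cup(1,2]$ and $f_0$ positive and H\"older continuous. In that case $q=\#\{j:a_j=2\}$. White noise differenced at lag $s$ has $q=s$.
\end{rem}

Let $T_n$ be the covariance matrix of $\xi=(\xi_1,\dots,\xi_n)^*$ and let $|x|_T^2=x^*T_n^{-1}x$. For any deterministic coefficients $(\vartheta_t)$, the map from the observations to the residuals $R_t=X_t-\vartheta_t^*Y_{t-1}$ has Jacobian one. The likelihood is therefore
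\begin{equation}\label{lik}
(2\pi)^{-n/2}(\det T_n)^{-1/2}\exp\left(-\tfrac12|R|_T^2\right).
\end{equation}
We denote it by $\cL(k,a,b)$ when $\vartheta_t=a$ for $t\leqslant k$ and $\vartheta_t=b$ for $t>k$.

\subsection{Model transformation.}

Assume $(H_1)$--$(H_3)$. We may write $\xi_t=Q(B)\eta_t$, where $(\eta_t)_{t\in\mathbb Z}$ is stationary Gaussian with spectral density $g$. We work with $\eta$ and treat its initial values as nuisance terms, a familiar device for moving averages with unit roots (see \cite{DS}).

Let $J_*=\{1-d,\dots,n\}$ and let $\Omega$ be the covariance matrix of $\eta=(\eta_t)_{t\in J_*}$. We equip $\dR^{J_*}$ with
\[
\langle x,y\rangle=x^*\Omega^{-1}y,\qquad \|x\|^2=\langle x,x\rangle,
\]
so that $\eta$ is a standard Gaussian vector of this space. Orthogonal projections refer to this inner product. For an interval $J\subset J_*$, let $P_J$ be the multiplication by $1_J$. It is not an orthogonal projection in general.

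The map $Q(B):\dR^{J_*}\to\dR^n$ is onto. Its kernel $\cK$ is spanned by the sequences $\cos t\lambda_j$ and $\sin t\lambda_j$. Since $T_n=Q(B)\Omega Q(B)^*$,
\begin{equation}\label{quot}
|Q(B)x|_T=\min_{h\in\cK}\|x-h\| .
\end{equation}
For $h\in\cK$, $|h|$ denotes the norm of its coefficients in the trigonometric basis. Vandermonde's determinant shows that the values of $h$ at $d$ consecutive times can be prescribed freely, and that their norm is comparable to $|h|$, uniformly in their position. We split $\cK=\cK_1\oplus\cK_0$ according to whether $c_j>0$ or $c_j=0$.

Define $(V_t)_{t\geqslant1-p-d}$ by
\[
\Phi(B)V_t=\eta_t\quad(t\geqslant1-d),\qquad Q(B)V_t=0\quad(1-p\leqslant t\leqslant0).
\]
The equations with $t\leqslant0$ form the Sylvester system of the coprime polynomials $\Phi$ and $Q$. They determine $V_{1-p-d},\dots,V_0$ as linear functions of $\eta_{1-d},\dots,\eta_0$. The sequence $Q(B)V$ solves (\ref{model}) with zero initial values, so $X_t=Q(B)V_t$ for $t\geqslant 1-p$.

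Let $I(\theta)$ be the covariance matrix of $p$ consecutive values of the stationary AR process driven by unit white noise. For $t\in J_*$, we define $Z_t\in\dR^r$ as follows. Its first $p$ coordinates are $I(\theta)^{-1/2}(V_{t-1},\dots,V_{t-p})^*$. Its last $q$ coordinates are the sines and cosines forming a basis of $\cK_1$, scaled so that the time average of the square is $1/c_j$. Let $Z$ be the matrix with rows $Z_t^*$ and columns $Z^1,\dots,Z^r$, and put
\begin{gather*}
\cN=Z\dR^r+\cK_0,\qquad \cN_k=\{x\in\cN:\ x_t=0\text{ for }k-d<t\leqslant k\},\\
\cH_k=\{v\in\dR^r:\ Zv+h\in\cN_k\text{ for some }h\in\cK_0\}.
\end{gather*}
The random subspace $\cH_k$ has dimension $p$. We write $\Pi$ and $\Pi_0$ for the orthogonal projections on $\cN$ and $\cK_0$.

\subsection{Construction of the statistic and known results.}

The likelihood ratio statistic is
\[
\Lambda_n=\max_{1\leqslant k<n}\Lambda_n(k),\qquad
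\Lambda_n(k)=2\log\frac{\sup_{a,b\in\dR^p}\cL(k,a,b)}{\sup_{a\in\dR^p}\cL(k,a,a)} .
\]
Under $(H_1)$--$(H_3)$, $Q(B)$ maps both $\cN$ and $\cN_k$ onto the span of the $p$ lagged observation vectors. On $\cN_k$ it commutes with multiplication by $1_{\{t>k\}}$. By (\ref{quot}), the two minimal values of $|R|_T$ are thus the distances from $\eta$ to $\cN$ and to $\cN+P_{(k,n]}\cN_k$. Let $J_k$ be the shorter of the intervals $[1-d,k]$ and $(k,n]$. Modulo $\cN$, we may replace $P_{(k,n]}$ by $P_{J_k}$. With the convention $0/0=0$, we get
\begin{equation}\label{proj}
\Lambda_n(k)^{1/2}=\sup_{y\in P_{J_k}\cN_k}\frac{\langle y,\eta\rangle-\langle\Pi y,\Pi\eta\rangle}{\|y-\Pi y\|}.
\end{equation}

Besides standard Gaussian inequalities, we use four known results.
\begin{itemize}
\item[(A)] If $g$ is an $A_2$ weight, the operators retaining the Fourier coefficients in an interval are uniformly bounded on $L^2(g)$ and on $L^2(1/g)$ \cite{HMW}.
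\item[(B)] Let $U$ have $r$ independent centered Gaussian coordinates with covariance $e^{-|t-t'|/2}$. Then \cite{Hor}, as $T\to\infty$,
\[
\dP\Big(\sup_{[0,T]}|U|^2\leqslant2\log T+r\log\log T-2\log\Gamma(r/2)+x\Big)\to\exp(-e^{-x/2}).
\]
\item[(C)] For standardized Gaussian vectors $W,W'$ with correlations $\rho_{ij},\rho'_{ij}$,
\[
\left|\dP(\max W_i\leqslant z)-\dP(\max W'_i\leqslant z)\right|\leqslant\sum_{i<j}\left|\int_{\rho_{ij}}^{\rho'_{ij}}\frac{e^{-z^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,d\rho\right| .
\]
This is Berman's inequality; see the proof of Theorem 4.2.1 in \cite{LLR}.
\item[(D)] Let each coordinate of $\mathsf F$ be a linear form or a centered quadratic form in a standard Gaussian vector, and let $\mathsf N$ be centered Gaussian with the same covariance. Then, for $\psi$ of class $C^2$ (see \cite[Section 6.1]{NP}),
\[
|\dE\psi(\mathsf F)-\dE\psi(\mathsf N)|\leqslant\max_{i,j}\sup|\partial_{ij}\psi|\ \sum_{i,j}\big(\Var\langle\nabla \mathsf F_i,\nabla \mathsf F_j\rangle\big)^{1/2}.
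\]
\end{itemize}

\section{Main results.}\label{S3}

\subsection{Limit law of the likelihood ratio.}

For an integer $j\geqslant1$, let
\[
x_n(j)=2\log\log n+j\log\log\log n-2\log\Gamma(j/2).
\]

\begin{theo}\label{T1}
Under $(H_1)$, $(H_2)$ and $(H_3)$, for every $x\in\dR$,
\[
\dP\big(\Lambda_n\leqslant x_n(p+q)+x\big)\xrightarrow[n\to\infty]{}\exp(-2e^{-x/2}).
\]
\end{theo}
\begin{proof}
See Section \ref{P1}.
\end{proof}

The test that rejects when
\begin{equation}\label{test}
\Lambda_n>x_n(p+q)-2\log\left(-\tfrac12\log(1-\alpha)\right)
\end{equation}
thus has asymptotic level $\alpha$. If $q\geqslant1$ and the white noise centering $x_n(p)$ is used instead, the probability of a false detection tends to one, because the gap between the two centerings grows like $q\log\log\log n$.

\subsection{Detection and dating of a change.}

The interpolation error $s_{n,t}$ of the noise is defined by
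\[
s_{n,t}^2=\Var(\xi_t\mid\xi_u,\ 1\leqslant u\leqslant n,\ u\neq t)=1/(T_n^{-1})_{tt}.
\]
We write $\dP_k$ for the law of (\ref{model}) with a change at date $k$.

\begin{theo}\label{T2}
Let the noise be regular and let $\theta\neq\theta'$ be known points of $\Theta$. There are $c,C>0$, depending only on $f,\theta,\theta'$, such that for all $p\leqslant k_1<k_2\leqslant n$,
\[
c\max_{k_1<t\leqslant k_2}s_{n,t}\ \leqslant\ \inf_{\widetilde k}\max_{k_1\leqslant k\leqslant k_2}\dP_k(\widetilde k\neq k)\ \leqslant\ C\max_{k_1<t\leqslant k_2}s_{n,t}.
\]
The infimum is over all estimators, and the MLE over $[k_1,k_2]$ satisfies the upper bound. In particular, for $0<\tau<\frac12$, the minimax error over the dates in $[\tau n,(1-\tau)n]$ tends to zero if and only if $\int1/f=\infty$.
\end{theo}
\begin{proof}
See Section \ref{P2}.
\end{proof}

\begin{theo}\label{T3}
Suppose that $f^{1+\kappa}$ and $f^{-\kappa}$ are integrable for some $\kappa\in(0,1]$. Let $\theta\neq\theta'$ be fixed unknown points of $\Theta$, and let the change occur at $k_n\in[\tau n,(1-\tau)n]$, with $\tau>0$ fixed.
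\begin{itemize}
\item[(i)] For some $c>0$, $\dP_{k_n}(\Lambda_n\geqslant n^c)\to1$.
\item[(ii)] Suppose also that $f(\lambda)=O(|\lambda-\lambda_0|^{1+\kappa})$ near some $\lambda_0$. If $\widehat k_n$ maximizes $\Lambda_n(k)$ over $\sqrt n\leqslant k\leqslant n-\sqrt n$, then $\dP_{k_n}(\widehat k_n=k_n)\to1$.
\end{itemize}
\end{theo}
\begin{proof}
See Section \ref{P3}.
\end{proof}

By the reverse H\"older inequality \cite{CF}, $(H_2)$ implies the integrability condition for small $\kappa$. The test (\ref{test}) is therefore consistent against these alternatives, and (ii) applies whenever $q\geqslant1$.

\section{Conclusion.}\label{S4}

Within the class $(H_2)$--$(H_3)$, the white noise limit law of the change-point statistic is valid exactly when the spectral density has no quadratic zero. Such zeros raise the critical value, and they also make it possible to date a fixed change exactly. Theorem \ref{T1} does not cover zeros of order exactly one or greater than two. All our results take the covariance of the noise as known, and the power of (\ref{test}) against shrinking changes remains to be studied.

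\section{Auxiliary results.}\label{S5}

In this section $(H_1)$--$(H_3)$ hold, and $J,J'$ are nonempty intervals of $J_*$.

\begin{lem}\label{L1}
\emph{(i)} We have $c\max_t|x_t|\leqslant\|x\|\leqslant C\sum_t|x_t|$.

\emph{(ii)} For $i\leqslant p$, $P_JZ^i=A\eta$, where $A$ is deterministic, has rank at most $|J|$ and has operator norm at most $C$ for $\|\cdot\|$. Any two such operators satisfy $|\tr A|+|\tr AA'|\leqslant C$.

\emph{(iii)} If $h_t=\cos t\lambda_j$ or $h_t=\sin t\lambda_j$, then for all $x$,
\begin{equation}\label{trig}
\Big|\langle P_Jh,x\rangle-c_j\sum_{t\in J}h_tx_t\Big|\leqslant C|J|^{1/2-\gamma}\|x\|.
\end{equation}
\end{lem}

\begin{proof}
We extend $\|\cdot\|$ to complex vectors. By duality, $\|x\|$ is the supremum of $|\sum x_t\overline{y_t}|$ over the $y$ supported in $J_*$ with $\int|\widehat y|^2g\leqslant1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
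\|x\|^2\leqslant\int|\psi|^2/g\quad\text{whenever }x_t=\int\psi(\lambda)e^{it\lambda}d\lambda\text{ for all }t\in J_* .
\end{equation}
Conversely, for $\psi\in L^2(g)$, the integral $\int\widehat x\,\overline\psi$ involves only the coefficients of $\psi$ in $J_*$. Hence (A) gives $\int|\widehat x|^2/g\leqslant C\|x\|^2$, and the two norms are equivalent uniformly in $n$. Assertion (i) follows from the duality formula and (\ref{dual}). By (A) again, the $P_J$ are uniformly bounded, and so is convolution by a fixed summable sequence followed by restriction to $J_*$.

The sequence $V$ is such a convolution of $\eta$, plus a geometrically decaying sequence that depends linearly on $\eta_{1-d},\dots,\eta_0$. With (i), this bounds the norm of $A$. In the canonical basis, $A_{ts}=0$ when $s\geqslant\max(t,1)$. Only the bounded entries with $s,t\leqslant0$ thus contribute to the traces. This proves (ii).

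For (iii), take $h_t=e^{it\lambda_j}$ and apply (\ref{dual}) with $\psi=(1-c_jg)\widehat{P_Jh}$:
\[
\|P_Jh-c_j\Omega P_Jh\|^2\leqslant|J|\int F_{|J|}(\lambda-\lambda_j)\frac{(1-c_jg(\lambda))^2}{g(\lambda)}\,d\lambda .
\]
The fraction is integrable, and it is $O(|\lambda-\lambda_j|^{2\gamma})$ near $\lambda_j$ whether or not $c_j=0$. The right side is therefore $O(|J|^{1-2\gamma})$. It remains to take real and imaginary parts.
\end{proof}

Taking $x=P_Jh$ in (\ref{trig}) gives $\|P_Jh\|\leqslant C|J|^{1/2}$. Products of two distinct elements of the trigonometric basis have bounded partial sums, and $|h|\leqslant C\|h\|$ on $\cK$ by (i). So (\ref{trig}) implies, for $i,j>p$ and $h\in\cK_0$,
\begin{gather}
\langle P_JZ^i,P_{J'}Z^j\rangle=|J\cap J'|\,1_{\{i=j\}}+O(|J|^{1/2-\gamma}|J'|^{1/2}),\label{trig1}\\
\|P_Jh\|\leqslant C|J|^{1/2-\gamma}|h|,\qquad\|\Pi_0P_JZ^i\|\leqslant C|J|^{1/2-\gamma}.\label{trig0}
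\end{gather}
We now introduce the scores, their covariances and the Gram matrices,
\[
S_J=(\langle P_JZ^i,\eta\rangle)_{i\leqslant r},\qquad\Sigma_J=\Cov(S_J),\qquad G_{J,J'}=(\langle P_JZ^i,P_{J'}Z^j\rangle)_{i,j\leqslant r}.
\]

\begin{lem}\label{L2}
For $|J|\leqslant|J'|$ and $2<s<\infty$,
\begin{gather}
|\dE S_J|\leqslant C,\qquad|\Cov(S_J,S_{J'})-\dE G_{J,J'}|\leqslant C,\label{m1}\\
|\dE G_{J,J'}|\leqslant C(|J|+|J|^{1/2-\gamma}|J'|^{1/2}),\label{m2}\\
\dE|G_{J,J'}-\dE G_{J,J'}|^s\leqslant C_s|J'|^{s/2},\qquad\dE\max_{J''\subset J}|S_{J''}|^s\leqslant C_s|J|^{s/2},\label{m3}
\end{gather}
the maximum being over subintervals. For $i\leqslant p$, the norm of the projection of $P_JZ^i$ on a deterministic subspace of bounded dimension has bounded moments of every order.
\end{lem}

\begin{proof}
Let $A,A'$ be as in Lemma \ref{L1} and let $\dagger$ denote the adjoint. Then $\dE\langle A\eta,\eta\rangle=\tr A$, $\dE\langle A\eta,A'\eta\rangle=\tr A^\dagger A'$ and
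\[
\Cov(\langle A\eta,\eta\rangle,\langle A'\eta,\eta\rangle)=\tr A^\dagger A'+\tr AA'.
\]
Linear and quadratic forms in $\eta$ are uncorrelated, which gives (\ref{m1}). The bound on the rank gives $|\tr A^\dagger A'|\leqslant C|J|$, and (\ref{m2}) follows with (\ref{trig1}).

The Hilbert--Schmidt norms of $A$ and $A^\dagger A'$ are $O(|J|^{1/2})$, and $\Var\langle A\eta,x\rangle\leqslant C\|x\|^2$ for deterministic $x$. Since all moments of Gaussian polynomials of degree two are equivalent, we obtain the last assertion, the first part of (\ref{m3}) and $\dE|S_J|^s\leqslant C_s|J|^{s/2}$. Finally, $S_J$ is additive in $J$, and every subinterval is a disjoint union of at most two dyadic intervals of each length. The $L^s$ norm of the maximum is thus at most $C_s\sum_{2^j\leqslant|J|}(|J|2^{-j})^{1/s}2^{j/2}\leqslant C_s|J|^{1/2}$.
\end{proof}

The next lemma takes the place of a rate assumption on the noise.

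\begin{lem}\label{L3}
There is a sequence $\omega(m)\to0$, independent of $n$, with the following property. If $\phi:J_*\to\dR^r$ is constant on each of one or two disjoint intervals of length at least $m$, and vanishes elsewhere, then
\[
\Big|\dE\|(\phi_t^*Z_t)_t\|^2-\sum_t|\phi_t|^2\Big|\leqslant\omega(m)\sum_t|\phi_t|^2 .
\]
\end{lem}

\begin{proof}
The first $p$ columns of $Z$ are centered and the others are deterministic, so their contributions add. The deterministic columns are handled by (\ref{trig1}). We may thus take $\phi=v1_J+v'1_{J'}$ with values in $\dR^p$ and $\sum|\phi_t|^2=1$.

Replace $V$ by the stationary sequence $\Phi(B)^{-1}\eta$. The difference decays geometrically, so by Lemma \ref{L1}(i) the root mean square norm changes by $O(m^{-1/2})$. After this replacement, the expectation equals
\[
\int\|x^\mu\|^2g(\mu)\,d\mu,\qquad x_t^\mu=e^{it\mu}\phi_t^*\chi(\mu),
\]
where the transfer function $\chi$ is bounded and $\int\chi\overline\chi^{\,*}$ is the identity matrix. In particular $\iint|\widehat{x^\mu}(\lambda)|^2d\lambda\,d\mu=1$. Use (\ref{dual}) and the matrix inequality $a\Omega^{-1}\geqslant 2\,\mathrm{Id}-\Omega/a$ with $a=g(\mu)$:
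\[
\int|\widehat{x^\mu}(\lambda)|^2\Big(2-\frac{g(\lambda)}{g(\mu)}\Big)d\lambda\leqslant g(\mu)\|x^\mu\|^2\leqslant\int|\widehat{x^\mu}(\lambda)|^2\frac{g(\mu)}{g(\lambda)}\,d\lambda .
\]
Moreover $|\widehat{x^\mu}(\lambda)|^2\leqslant C(|v|^2|J|F_{|J|}+|v'|^2|J'|F_{|J'|})(\lambda-\mu)$. It is therefore enough to show that
\[
\iint F_m(\lambda-\mu)\Big|\frac{g(\mu)}{g(\lambda)}-1\Big|\,d\lambda\,d\mu\to0 .
\]
As $|z-1|\leqslant z-1+2|\log z|$ for $z>0$, this integral is at most
\[
\int\frac{F_m*g-g}{g}+2\iint F_m(\lambda-\mu)|\log g(\mu)-\log g(\lambda)|\,d\lambda\,d\mu .
\]
By (A), Fej\'er means converge in $L^2(1/g)$. This space contains both $g$ and $1$, so the first term tends to zero. The second tends to zero because translation is continuous in $L^1$.
\end{proof}

From now on, $L=\log n$, $\ell=\log L$ and
\[
\mathcal M=\{\lfloor e^{i/L}\rfloor:i\in\mathbb N\}\cap[e^{\ell^3},n/L].
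\]
A \emph{grid interval} is an initial or final interval $J$ of $J_*$ with $|J|\in\mathcal M$. There are $O(L^2)$ of them. The \emph{cell} of $J$ is the set of $k$ such that $J\subset J_k$ and $|J_k|$ is smaller than the term following $|J|$ in the sequence $\lfloor e^{i/L}\rfloor$. Its length is of order $|J|/L$.

Let $\mathcal S$ be the set of pairs $(J,v)$, with $J$ a grid interval and $v$ a unit vector of $\dR^r$. Let $W$ be the standardized Gaussian field on $\mathcal S$ with correlation
\[
\rho\big((J,v),(J',v')\big)=v^*v'\,|J\cap J'|/\sqrt{|J||J'|}.
\]
We compare it with other fields by the discretization method of Berman and Pickands (see \cite[Chapter 12]{LLR}).

\begin{lem}\label{L4}
Let $W'$ be a standardized Gaussian field on $\mathcal S$, continuous in $v$, with correlation $\rho'$. Suppose that $|\rho'-\rho|\leqslant\epsilon_n(1-\rho)$ with $\epsilon_n\to0$, and that $|\rho'|\leqslant1/L$ when $\big|\log(|J|/|J'|)\big|>\ell^2$. Then
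\[
\dP\big(\max W'\leqslant(x_n(r)+x)^{1/2}\big)\to\exp(-2e^{-x/2}).
\]
\end{lem}

\begin{proof}
We can write $W(J,v)=v^*U(\log|J|)$, with an independent copy of the process in (B) for each end of $J_*$. The times $\log|J|$ fill an interval of length $(1+o(1))L$ with mesh $O(1/L)$. The largest oscillation of $U$ between consecutive times is $O_P(L^{-1/4})$. So (B) gives the conclusion for $W$.

Put $u=x_n(r)^{1/2}$, so that $Lu^re^{-u^2/2}$ is of order one. Let $z=u+y/u$, with $y$ fixed. The canonical distance of $W$ is $\Delta=\sqrt{2(1-\rho)}$. For intervals at the same end, $\Delta^2\leqslant\big|\log(|J|/|J'|)\big|+|v-v'|^2$, and the two sides are comparable when $\Delta\leqslant1$. Hence, for $a\leqslant b\leqslant1$, an $a$-separated set has at most $CLa^{-r-1}$ points, and at most $C(b/a)^{r+1}$ points in a ball of radius $b$. Fix $\delta\in(0,1)$ and a maximal $(\delta/u)$-separated set $\mathcal S_\delta$. Then
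\begin{equation}\label{card}
\#\mathcal S_\delta\leqslant C\delta^{-r-1}ue^{u^2/2}.
\end{equation}

\emph{Reduction to $\mathcal S_\delta$.} For $s_0\in\mathcal S_\delta$, let $M\geqslant0$ be the maximum of $W'(s)-\rho'(s,s_0)W'(s_0)$ over the ball $\Delta(s,s_0)\leqslant\delta/u$. It is independent of $W'(s_0)$, and $W'\leqslant W'(s_0)^++M$ on this ball. The increments of the residual field have standard deviation at most $2\Delta$. Dudley's bound and Gaussian concentration give $\dP(M>t\delta/u)\leqslant Ce^{-ct^2}$. Also
\[
\dP(W'(s_0)^+>z-t)\leqslant Cu^{-1}e^{-u^2/2+2ut},\qquad t\geqslant0,
\]
by Mills' inequality if $t\leqslant z/2$, and trivially otherwise. Using (\ref{card}), we obtain for every $\varepsilon>0$
\begin{align}
\dP\Big(\max_{\mathcal S_\delta}W'\leqslant z,\ \max_{\mathcal S}W'>z+\frac\varepsilon u\Big)
&\leqslant C\delta^{-r-1}\max_{s_0}\dE\big[e^{2uM}1_{\{M>\varepsilon/u\}}\big]\nonumber\\
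&\leqslant C\delta^{-r-1}e^{-c\varepsilon^2/\delta^2}.\label{disc}
\end{align}
The same bound holds for $W$.

\emph{Comparison on $\mathcal S_\delta$.} We apply (C) and distinguish three kinds of pairs. A pair with $\Delta\leqslant1$ contributes at most $C\epsilon_n\Delta e^{-u^2/2-cu^2\Delta^2}$. The sum over the second point is at most $C_\delta\epsilon_nu^{-1}e^{-u^2/2}$, so by (\ref{card}) these pairs contribute at most $C_\delta\epsilon_n$ in total. There are at most $C_\delta L\ell^C$ pairs with $\Delta>1$ and $\big|\log(|J|/|J'|)\big|\leqslant\ell^2$. For these, $\rho,\rho'\leqslant3/5$, and each contributes $O(L^{-5/4})$. There are at most $C_\delta L^2\ell^C$ remaining pairs. For these, $|\rho|,|\rho'|\leqslant1/L$, and each contributes $O(L^{-3})$.

The bound in (C) thus tends to zero for fixed $\delta$. We conclude from (\ref{disc}) by letting $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$.
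\end{proof}

\begin{prop}\label{Pgrid}
Let $\overline\Lambda_n$ be the maximum of $S_J^*\Sigma_J^{-1}S_J$ over the grid intervals. Then $\dP(\overline\Lambda_n\leqslant x_n(r)+x)\to\exp(-2e^{-x/2})$.
\end{prop}

\begin{proof}
By Lemma \ref{L3} and (\ref{m1}), $\Sigma_J/|J|$ tends to the identity as $|J|\to\infty$, uniformly in $J$ and $n$. Let $\mathsf F$ collect the vectors $(S_J-\dE S_J)/\sqrt{|J|}$ over the grid. Its dimension is $O(L^2)$. Let $\mathsf N=(\mathsf N_J)$ be centered Gaussian with the same covariance.

The linear coordinates of $\mathsf F$ have bounded variance. The quadratic ones come from operators with bounded Hilbert--Schmidt norm and with operator norm $O(e^{-\ell^3/2})$. Every term of the sum in (D) is therefore $O(e^{-\ell^3/2})$. Convolving a $1$-Lipschitz function with the Gaussian law of covariance $\varepsilon^2\mathrm{Id}$ changes it by $O(\varepsilon L)$ and makes its second derivatives at most $1/\varepsilon$. With $\varepsilon=e^{-\ell^3/4}$, (D) shows that the Wasserstein distance between $\mathsf F$ and $\mathsf N$ is $O(L^4e^{-\ell^3/4})=o(1/L)$. Now $\overline\Lambda_n^{1/2}$ is a $2$-Lipschitz function of $(S_J/\sqrt{|J|})_J$ for large $n$, and $|\dE S_J|\leqslant C$. So it suffices to apply Lemma \ref{L4} to
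\[
W'(J,v)=v^*\mathsf N_J/(\Var v^*\mathsf N_J)^{1/2}.
\]

Its condition on distant pairs follows from (\ref{m1}) and (\ref{m2}). For the other condition, put $\phi=v1_J/\sqrt{|J|}$ and $\phi'=v'1_{J'}/\sqrt{|J'|}$. These are unit vectors for the Euclidean inner product, and their inner product is $\rho$. All their linear combinations satisfy the hypothesis of Lemma \ref{L3} with $m\geqslant ce^{\ell^3}/L$. By (\ref{m1}), the variance of the score associated with such a combination is $1+o(1)$ times its squared Euclidean norm, uniformly. Polarization gives $\rho'=\rho+o(1)$, and comparison of the Gram determinants gives $1-\rho'^2=(1+o(1))(1-\rho^2)$. Together these yield $1-\rho'=(1+o(1))(1-\rho)$ uniformly; for $\rho<0$ the first relation is enough.
\end{proof}

The last lemma is the source of the additional degrees of freedom.

\begin{lem}\label{L5}
With probability tending to one, for every cell and every unit vector $v\in\dR^r$, the cell contains a date $k$ such that $\dist(v,\cH_k)\leqslant C/\ell$.
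\end{lem}

\begin{proof}
If $q=0$, then $\cH_k=\dR^r$. Assume $q\geqslant1$. It is enough to treat a $(C/\ell)$-dense set of $O(\ell^r)$ unit vectors $v=(v_1,v_2)\in\dR^p\times\dR^q$ with $|v_1|\geqslant1/\ell$. Fix such a $v$ and a cell, and let
\[
E_k=\{|Z_t^*v|\leqslant1/\ell\ \text{ for }k-d<t\leqslant k\}.
\]
On $E_k$, some $h\in\cK$ with $|h|\leqslant C/\ell$ satisfies $Zv+h\in\cN_k$. Absorbing its $\cK_1$ component into $v$ gives $\dist(v,\cH_k)\leqslant C/\ell$.

The vector $(Z_t^*v)_{k-d<t\leqslant k}$ is an affine function of $\mathsf V_k=(V_{k-d-p+1},\dots,V_{k-1})$, with bounded constant term. The transpose of its linear part is multiplication by a nonzero polynomial, whose coefficients are those of $I(\theta)^{-1/2}v_1$. This transpose is injective, and by compactness its least singular value is at least $c|v_1|$. Thus $E_k$ occurs whenever $\mathsf V_k$ lies in a certain deterministic ball of radius $c/\ell$, whose center has norm at most $C\ell$.

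Given $\mathcal G_k=\sigma(\eta_t:t\leqslant k-d-p)$, the vector $\mathsf V_k$ is Gaussian. Its conditional covariance does not depend on $k$, and is nonsingular since $\log g$ is integrable. Its conditional mean is a centered Gaussian vector with bounded covariance. Call $k$ \emph{good} if this mean has norm at most $\ell$. Then $k$ fails to be good with probability at most $Ce^{-c\ell^2}$, and $\dP(E_k\mid\mathcal G_k)\geqslant\pi_n=e^{-C\ell^2}$ when $k$ is good.

Choose $K\geqslant ce^{\ell^3}/L$ dates of the cell, spaced $p+d$ apart. By Markov's inequality, at least half of them are good, except with probability $Ce^{-c\ell^2}$. Since $E_k\in\mathcal G_{k+p+d}$, successive conditioning bounds by $(1-\pi_n)^{K/2}$ the probability that at least half are good and no $E_k$ occurs. Both bounds still tend to zero after summation over the $O(L^2\ell^r)$ choices of the cell and of $v$.
\end{proof}

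\section{Proofs of the main results.}\label{S6}

\subsection{Proof of Theorem \ref{T1}}\label{P1}
\begin{proof}
\emph{Step 1: expansion of (\ref{proj}).} Write $m=|J_k|$. Each value of $m$ occurs for at most two dates. Therefore, if some variables $U_k$ have moments of every order bounded uniformly in $k$ and $n$, then
\begin{equation}\label{tight}
\max_km^{-\gamma/4}|U_k|=O_P(1).
\end{equation}
Up to a scalar, the vectors in (\ref{proj}) are $y=P_{J_k}(Zv+h)$, where $v$ is a unit vector of $\cH_k$ and $h\in\cK_0$ satisfies $|h|\leqslant C\max_{k-d<t\leqslant k}|Z_t|$. All the estimates below are uniform in $k$ and $v$.

By (\ref{tight}), $|h|=O_P(m^{\gamma/4})$. By (\ref{trig0}), and (\ref{tight}) applied to a basis of $\cK_0$, both $\|P_{J_k}h\|$ and $\langle P_{J_k}h,\eta\rangle$ are $O_P(m^{1/2-\gamma/2})$. With Lemma \ref{L2} and (\ref{tight}), this gives
\begin{equation}\label{e1}
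\langle y,\eta\rangle=v^*S_{J_k}+O_P(m^{1/2-\gamma/2}),\qquad\|y\|^2=v^*\Sigma_{J_k}v+O_P(m^{1-\gamma/2}).
\end{equation}
Consider the vectors $Z^i/\sqrt n$ together with an orthonormal basis of $\cK_0$. By Lemmas \ref{L2} and \ref{L3} and by (\ref{trig0}), their Gram matrix tends to the identity in probability. So, uniformly in $x$,
\[
\|\Pi x\|^2=(1+o_P(1))\Big(\|\Pi_0x\|^2+\frac1n\sum_i\langle x,Z^i\rangle^2\Big).
\]
It follows that $\|\Pi\eta\|=O_P(1)$. Using Lemma \ref{L2}, (\ref{trig0}) and (\ref{tight}) again, we also get
\begin{equation}\label{e2}
\|\Pi y\|\leqslant(1+o_P(1))\,n^{-1/2}|\dE G_{J_k,J_*}|+O_P(m^{1/2-\gamma/2}).
\end{equation}
By (\ref{m2}),
\begin{equation}\label{e3}
\|\Pi y\|=\sqrt m\ O_P\big(m^{-\gamma/2}+\sqrt{m/n}\big).
\end{equation}
Polarization in Lemma \ref{L3}, applied to $J_k$ and its complement, also gives $|\dE G_{J_k,J_*}|\leqslant m+\omega(m)\sqrt{m(n+d)}$. Recall that $m\leqslant(n+d)/2$. By (\ref{e1}) and (\ref{e2}), for each $\varepsilon>0$ there is thus a $K$ such that, for large $n$ and with probability at least $1-\varepsilon$,
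\begin{equation}\label{e4}
\|y-\Pi y\|^2\geqslant m/4\quad\text{whenever }m\geqslant K .
\end{equation}

\emph{Step 2: dates outside the cells.} Let $\mathcal D$ be the deterministic space spanned by $\cK$ and by the first $K$ and last $K$ coordinate vectors. If $m<K$, then $\Lambda_n(k)$ is at most the squared norm of the projection of $\eta$ on $\mathcal D+\mathrm{span}(Z^1,\dots,Z^p)$. The projections of $Z^1,\dots,Z^p$ on $\mathcal D$ are $O_P(1)$ by Lemma \ref{L2}. The Gram matrix argument of Step 1 shows that this bound is $O_P(1)$.

For the other dates outside the cells, $K\leqslant m\leqslant2e^{\ell^3}$ or $m>n/L$. On the event (\ref{e4}),
\[
\Lambda_n(k)^{1/2}\leqslant2|S_{J_k}|/\sqrt m+O_P(1).
\]
These values of $m$ lie in $O(\ell^3)$ dyadic ranges. By (\ref{m3}) with $s=12$, the maximum of the right side is $O_P(\ell^{1/4})$. The maximum of $\Lambda_n(k)$ outside the cells is therefore $O_P(\sqrt\ell)$, whereas $x_n(r)\sim2\ell$.

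\emph{Step 3: dates in the cells.} Let $k$ lie in the cell of $J$, so that $|J_k\setminus J|\leqslant C|J|/L$. By (\ref{m3}), $|\Sigma_{J_k}-\Sigma_J|\leqslant C|J|L^{-1/2}$. By (\ref{m3}) with $s=8$ and a union bound over the $O(L^2)$ cells,
\[
|S_{J_k}-S_J|=|J|^{1/2}\,O_P(L^{-1/4}).
\]
We insert these estimates, (\ref{e1}) and (\ref{e3}) into (\ref{proj}). The numerator is $v^*S_J+|J|^{1/2}O_P(L^{-1/4})$, and the squared denominator is $v^*\Sigma_Jv\,(1+O_P(L^{-1/4}))$. Since $\overline\Lambda_n=O_P(\ell)$, we find, uniformly over all the cells,
\begin{equation}\label{e5}
\Lambda_n(k)=\max_{v\in\cH_k\setminus\{0\}}\frac{(v^*S_J)^2}{v^*\Sigma_Jv}+o_P(1)=S_J^*\Sigma_J^{-1}S_J\,\cos^2\varphi_k+o_P(1).
\end{equation}
Here $\varphi_k$ is the angle between $\Sigma_J^{-1}S_J$ and $\cH_k$ for the inner product defined by $\Sigma_J$.

Lemma \ref{L5} holds for all directions simultaneously, and $\Sigma_J/|J|$ is close to the identity. With probability tending to one, every cell therefore contains a date with $\sin\varphi_k\leqslant C/\ell$. The maximum of (\ref{e5}) over all the cells thus lies between $(1-C\ell^{-2})\overline\Lambda_n+o_P(1)$ and $\overline\Lambda_n+o_P(1)$. With Step 2, we obtain $\Lambda_n=\overline\Lambda_n+o_P(1)$, and Proposition \ref{Pgrid} ends the proof.
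\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{P2}
\begin{proof}
Put $\nu=\theta'-\theta$ and $\cL_k=\cL(k,\theta,\theta')$. Let $j$ be the first index with $\nu_j\neq0$. For any deterministic coefficients in (\ref{model}) and any $t>p$, the variable $\nu^*Y_{t-1}$ is $\cF_{t-j}$-measurable. Given $\cF_{t-j-1}$, it is Gaussian with
\begin{equation}\label{cv}
\Var(\nu^*Y_{t-1}\mid\cF_{t-j-1})=\nu_j^2\sigma_{t-j}^2\geqslant\nu_j^2\sigma_t^2\geqslant\nu_j^2\sigma_\infty^2 .
\end{equation}

\emph{Upper bound.} Let $k_1\leqslant k<k'\leqslant k_2$ and $D_t=\nu^*Y_{t-1}1_{\{k<t\leqslant k'\}}$. Let $\dE_\circ$ refer to the model with coefficients $\theta$ up to $k$, $(\theta+\theta')/2$ on $(k,k']$ and $\theta'$ afterwards. By (\ref{lik}) and the parallelogram identity,
\[
\int\sqrt{\cL_k\cL_{k'}}=\dE_\circ\exp(-|D|_T^2/8).
\]
The Cholesky factorization gives $|D|_T^2=\sum_t\widetilde D_t^2$, where $\widetilde D_t$ is $D_t/\sigma_t$ plus a linear combination of the earlier coordinates of $D$. As a function of $D_{k'}$, the sum $\sum_{t\geqslant k'}\widetilde D_t^2$ is a nonnegative quadratic polynomial with leading coefficient $s_{n,k'}^{-2}$.

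A Gaussian variable $N$ with any mean satisfies $\dE e^{-N^2/8}\leqslant(1+\Var N/4)^{-1/2}$. We integrate $D_{k'},D_{k'-1},\dots,D_{k+1}$ in turn, using (\ref{cv}), and obtain
\[
\int\sqrt{\cL_k\cL_{k'}}\leqslant\frac{2s_{n,k'}}{|\nu_j|\sigma_\infty}\Big(1+\frac{\nu_j^2}{4}\Big)^{-(k'-k-1)/2}.
\]
The left side bounds both $\dP_k(\cL_{k'}\geqslant\cL_k)$ and $\dP_{k'}(\cL_k\geqslant\cL_{k'})$. Summing over the wrong dates gives the upper bound for the MLE.

\emph{Lower bound.} Let $k_1<t\leqslant k_2$ and $s=s_{n,t}$. The error probabilities of any estimator at the dates $t-1$ and $t$ add up to at least $\int\min(\cL_{t-1},\cL_t)\geqslant\dP_{t-1}(\cL_t\geqslant\cL_{t-1})$. Under $\dP_{t-1}$, put $H=\nu^*Y_{t-1}$ and $N=s(T_n^{-1}\xi)_t$. Then
\[
-2\log(\cL_t/\cL_{t-1})=H^2/s^2+2HN/s .
\]
The variable $N$ is standard Gaussian and independent of $(\xi_u)_{u\neq t}$, hence of $H$. The variable $H$ is centered Gaussian, with bounded variance since $\theta\in\Theta$. As $s\leqslant\sigma_1$,
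\[
\dP_{t-1}(\cL_t\geqslant\cL_{t-1})\geqslant\dP(N\geqslant1)\,\dP(|H|\leqslant2s)\geqslant cs .
\]

Finally, the error variance of the interpolation of $\xi_0$ from $(\xi_u)_{0<|u|\leqslant M}$ decreases to $(\int1/f)^{-1}$ as $M\to\infty$, by Kolmogorov's formula \cite{Kol}. So $s_{n,t}^2$ tends to this value uniformly in $t\in[\tau n,(1-\tau)n]$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}\label{P3}
\begin{proof}
For a unit vector $y\in\dR^m$, we have $|\widehat y|^2\leqslant m$ and $\int|\widehat y|^2=1$. By H\"older's inequality, the largest eigenvalue of $T_m$ is at most $Cm^{1/(1+\kappa)}$. For large $C$ and $n$, the set $\{f<n^{-C}\}$ has measure at most $1/(2n)$. Hence the least eigenvalue of $T_n$ is at least $n^{-C}/2$. The variances of the $X_t$ are bounded, so we may assume that $\max_t|Y_t|\leqslant\log n$.

\emph{Step 1: the design.} For $t>p$, the conditional covariance of $Y_{t-1}$ given $\cF_{t-1-p}$ has bounded trace and determinant at least $\sigma_\infty^{2p}$. Conditioning at times spaced $p$ apart gives
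\[
\dE\exp\Big(-\sum_{t\in J}(v^*Y_{t-1})^2\Big)\leqslant Ce^{-c|J|}
\]
for every unit vector $v$ and every interval $J\subset[1,n]$. Apply Markov's inequality and a union bound over $J$ and over an $n^{-2}$-net of the sphere. With probability tending to one, $\sum_{t\in J}(v^*Y_{t-1})^2\geqslant c|J||v|^2$ for all $v$ and all $J$ with $|J|\geqslant\log^2n$. The quantity $|D|_T^2$ is at least the corresponding quadratic form of the restriction of $D$ to $J$, computed with $T_{|J|}^{-1}$. Therefore
\begin{equation}\label{design}
|D|_T^2\geqslant c|J|^{\kappa/2}|v|^2\quad\text{if }D_t=v^*Y_{t-1}\text{ on }J\text{ and }|J|\geqslant\log^2n .
\end{equation}

\emph{Step 2: the likelihood.} We use the method of mixtures (see \cite{PLS}). The dates $k$ and $k_n$ cut $[1,n]$ into three intervals, the middle one possibly empty. View $\phi\in\dR^{3p}$ as a step function on them, and put $D_t=\phi_t^*Y_{t-1}$. Write $\xi^*T_n^{-1}D=\phi^*S$ and $|D|_T^2=\phi^*G\phi$. Then $\exp(\phi^*S-\phi^*G\phi/2)$ is a likelihood ratio and has mean one. Integrating $\phi$ against the standard Gaussian law gives
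\[
\dE\Big[\det(\mathrm{Id}+G)^{-1/2}\exp\big(S^*(\mathrm{Id}+G)^{-1}S/2\big)\Big]=1 .
\]
We have $|G|\leqslant n^C$. By Markov's inequality, a union bound over $k$ and the Cauchy--Schwarz inequality, with probability tending to one,
\[
(\phi^*S)^2\leqslant C(|D|_T^2+|\phi|^2)\log n\quad\text{for all }k\text{ and }\phi .
\]
Now let $\sqrt n\leqslant k\leqslant n-\sqrt n$, and let $\phi$ be the difference between the coefficients of the model $(k,a,b)$ and the true ones. It equals $a-\theta$ and $b-\theta'$ on the outer intervals, and $a-\theta-\nu$ or $b-\theta'+\nu$ on the middle one. By (\ref{design}), $|\phi|^2\leqslant C(1+|D|_T^2)$. Consequently
\begin{equation}\label{llr}
2\log\frac{\cL(k,a,b)}{\cL(k_n,\theta,\theta')}\leqslant-\frac12|D|_T^2+C\log n .
\end{equation}
For $k=k_n$ and $a=b$, (\ref{design}) gives $|D|_T^2\geqslant cn^{\kappa/2}$. This proves (i).

\emph{Step 3: the date.} Suppose that some $k\neq k_n$ in this range has $\Lambda_n(k)\geqslant\Lambda_n(k_n)$. The left side of (\ref{llr}) is then nonnegative for some $(a,b)$, so $|D|_T^2\leqslant C\log n$. By (\ref{design}), for large $n$,
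\[
|a-\theta|+|b-\theta'|\leqslant n^{-\kappa/10},\qquad|k-k_n|\leqslant(\log n)^C .
\]
Let $t_0=\max(k,k_n)$ and $D_t^0=\nu^*Y_{t-1}1_{\{\min(k,k_n)<t\leqslant t_0\}}$. Then $D=\pm D^0+O(n^{-\kappa/10}\log n)$ in each coordinate.

Let $M=\lfloor n^{\kappa/20}\rfloor$ and $y_{t_0+i}=(1-|i|/M)^+\cos i\lambda_0$. Since $f$ is even and $F_M(\lambda)\leqslant C\min(M,1/(M\lambda^2))$ for $|\lambda|\leqslant\pi$,
\[
y^*T_ny\leqslant\int F_M(\lambda-\lambda_0)^2f(\lambda)\,d\lambda\leqslant CM^{-\kappa}.
\]
Hence
\[
|y^*D^0|\leqslant|D|_T\,(y^*T_ny)^{1/2}+CMn^{-\kappa/10}\log n\leqslant n^{-c}.
\]
For a fixed $k$, however, $y^*D^0$ is Gaussian, and its variance is at least $\nu_j^2\sigma_\infty^2$ by (\ref{cv}), because $y_{t_0}=1$. The last inequality thus has probability $O(n^{-c})$. Summing over the $O((\log n)^C)$ possible dates proves (ii).
\end{proof}

\end{document}
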